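\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{The dimension of attention-based representations\\ for symmetric Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer with $H$ heads, followed by a polynomial threshold function of degree $D$, can compute a symmetric Boolean function exactly when its threshold degree is at most $DH$.
Hsu and Xu proved this with value vectors of dimension $O(\min\{D,\log H\})$, and asked whether that dimension is necessary.
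For $n$-bit XOR, we show that it is not: dimension six suffices whenever $DH\ge n$.
Dimension two suffices with $O(\log D)$ additional heads.
In dimension one, the optimal number of heads is $(\pi/2+o(1))n/D$ when $D\to\infty$ and $D\log D=o(n)$.
For worst-case symmetric functions, the optimal dimension is asymptotically equal to the smaller of $D$ and the least $d$ with $\binom{D+d}{d}>DH$.
In particular, the worst-case bound of Hsu and Xu is tight when $D=O(\log H)$.
\end{abstract}

\section{Introduction}

An attention layer~\cite{vaswani} summarizes its input in a vector, from which a predictor must compute the desired output.
Three resources limit this arrangement: the number of heads $H$, the dimension $d$ of the vector, and the complexity of the predictor.
For binary inputs and polynomial threshold predictors of degree $D$, Hsu and Xu~\cite{hx} determined the exact trade-off between the first and the third.
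A symmetric Boolean function of threshold degree $T$ can be computed if and only if $D\times H\ge T$.
For the exclusive-or (XOR) of $n$ bits, $T=n$.

The role of the dimension was left open.
The lower bound in~\cite{hx} holds in every dimension, and the matching construction has $d=O(\min\{D,\log H\})$.
For XOR with $D\approx\log n$, this is of order $\log n$.
Hsu and Xu ask how small $d$ can be, both for XOR and for general symmetric functions.

This article shows that the two questions have different answers.
For XOR, the optimal number of heads $\lceil n/D\rceil$ is always achievable in dimension six (Theorem~\ref{thm:xor}).
Some dimension larger than one is needed, because with scalar values the number of heads grows by a factor that tends to $\pi/2$ (Theorem~\ref{thm:scalar}).
For general symmetric functions, no constant dimension suffices, and the optimal dimension is governed by the condition
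\[
 \text{number of monomials available to the predictor}\;>\;D\times H .
\]
We determine this dimension up to a lower-order term, and to within an additive constant unless $D$ is comparable to $\log H$ (Corollary~\ref{cor:dim}).

\subsection{Related works}

The closest work is that of Hsu and Xu~\cite{hx}, whose model we use without change.
They give two constructions.
One factors a sign-representing polynomial and has $d\le D$.
The other uses additive bases, and has $d\le2p+2$ whenever $D+2\ge2p(\lceil H^{1/p}\rceil-1)$.
Both apply to all symmetric functions, and no lower bound on the dimension is given for this scenario.
Our lower bound shows that the better of the two, with $p$ optimized, is within a constant factor of optimal in the worst case; Theorem~\ref{thm:upper} removes that factor.
It also shows that a constant-dimensional construction for XOR has to use more than the threshold degree.

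Several works count heads under linear post-processing ($D=1$), where scalar values lose nothing.
Rajaraman, Sundaram, and Tesfaye~\cite{rst} show that $n$-bit XOR takes exactly $n$ heads.
They also use Warren's theorem~\cite{warren} to show that most Boolean functions need exponentially many heads.
We use the same counting method in Theorem~\ref{thm:count}.
Viswanathan et al.~\cite{vdrs} show that the number of heads needed for a symmetric function equals its number of sign changes.

For non-linear post-processing, Kozachinskiy, Steifer, and Wa{\l}\k{e}ga~\cite{ksw} show that a fixed one-layer transformer cannot compute XOR, and Hsu~\cite{hsu} proves $DH\ge n/4$ for rational predictors of degree $D$, even with positional embeddings.
These results do not distinguish between value dimensions.
Yu et al.~\cite{yu} do obtain dimension-dependent lower bounds, for retrieval tasks and networks with bounded weights.
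Our lower bounds assume nothing about weights, margins, or precision.

\subsection{Proof techniques}

As a function of the weight $t$ of the input, an attention layer is a rational function of degree at most $H$.
Since $(-1)^t$ is a degree-$D$ polynomial in $\cos(\pi t/D)$, it is natural to make the layer approximate this cosine.
Polynomial approximation needs about $\pi$ coefficients per period, whereas the budget $H=n/D$ allows only two.
This loss of $\pi/2$ is familiar in numerical analysis~\cite{ht}.
A ratio of two polynomials avoids it, except near $t=0$ and $t=n$.

To lose nothing at all, we divide the $DH$ required roots among $D$ factors, in the order $1,\dots,D,D,\dots,1,1,\dots$.
Each factor is then a shifted cosine, times a common weight, times a correction that is close to one away from the endpoints.
We approximate the correction by a rational function with two fixed poles.
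This puts every factor in the form $AU+BW$, where $A$ and $B$ are common to all factors, $\deg U\le D+2$, and $\deg W\le2$.
An additive basis argument, like the one in~\cite{hx}, then expresses the product using six polynomials.

The difficulty in the scalar lower bound is that the layer need not approximate a cosine.
Its oscillations could have exponentially different sizes in different places.
We choose a point where a weighted derivative is largest and rescale around it, in the spirit of Zalcman's lemma~\cite{zalcman} and of touching arguments for non-local equations~\cite{cs}.
If the point were off-center, then the oscillations would decay on one side of it, and the predictor would run out of roots.
So the point is central, and Jensen's formula limits the density of sign changes there.

For general symmetric functions, we replace additive bases by generic polynomials, whose products are controlled by the maximal rank theorem for rational curves~\cite{hirschowitz,be}.

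\section{Preliminaries}

\paragraph{Attention.}
A head with value dimension $d$ has weights $\alpha_0,\alpha_1>0$ (the exponentiated query/key products) and value vectors $v_0,v_1\in\R^d$.
On an input $x\in\{0,1\}^n$ of weight $t=\sum_jx_j$, it outputs
\[
 \frac{(n-t)\alpha_0v_0+t\alpha_1v_1}{(n-t)\alpha_0+t\alpha_1}.
\]
An $H$-head layer outputs the sum $R(t)$ of $H$ heads.
We identify a symmetric Boolean function with a map $f\colon\{0,\dots,n\}\to\{-1,1\}$, so XOR is $f(t)=(-1)^t$.
Its threshold degree is its number of sign changes~\cite{mp}.
We call $f$ \emph{$(H,D,d)$-computable} if, for some $H$-head layer $R$ with value dimension $d$ and some real polynomial $g$ of degree at most $D$, we have $f(t)g(R(t))>0$ for all $t\in\{0,\dots,n\}$.
This property is preserved when any of the positive integers $H,D,d$ is increased.

\paragraph{Spaces of polynomials.}
Let $\cP_H$ be the space of real univariate polynomials of degree at most $H$.
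For spaces $X$ and $Y$ of polynomials, $XY$ is the span of the products of an element of $X$ and an element of $Y$, and powers are defined accordingly.
The following facts are from~\cite{hx}.

\begin{lemma}\label{lem:real}
\leavevmode
\begin{enumerate}
\item[(a)] Every $H$-head layer equals $P/Q$, where $P$ has coordinates in $\cP_H$, and $Q$ is a product of $H$ affine functions that are positive on $[0,n]$.
\item[(b)] If $Q(t)=\prod_{h=1}^H(n+c_ht)$ for distinct $c_h>0$, and $P$ has coordinates in $\cP_H$, then $P/Q$ is an $H$-head layer.
\item[(c)] If $V\subseteq\cP_H$ has dimension at most $d$, and some $F\in V^D$ has $\sign F=f$ on $\{0,\dots,n\}$, then $f$ is $(H,D,d)$-computable.
\item[(d)] Every symmetric $f$ of threshold degree at most $DH$ is $(H,D,D)$-computable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a common denominator.
For (b), expand in partial fractions, and note that a head with $\alpha_0=1$ and $\alpha_1=1+c$ can output any affine map divided by $n+ct$.
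For (c), write $F=g(P_1,\dots,P_d)$, where the $P_i$ span $V$ and $g$ is homogeneous of degree $D$; then $g(P/Q)=F/Q^D$.
For (d), take $F$ with one root for each sign change, split it into $D$ factors in $\cP_H$, and apply (c).
\end{proof}

\section{Main results}

\subsection{Attention-based XOR computation in constant dimension}

\begin{theorem}\label{thm:xor}
The $n$-bit XOR function is $(H,D,d)$-computable in each of the following cases:
\begin{enumerate}
\item[(a)] $d=6$ and $H\ge n/D$;
\item[(b)] $d=2$ and $H\ge n/D+4\log_2D+5$;
\item[(c)] $d=1$ and $H\ge(1+\epsilon)\frac{\pi}{2}\cdot\frac nD+C_\epsilon\log(2D)$, where $\epsilon>0$ is arbitrary and $C_\epsilon$ depends only on $\epsilon$.
\end{enumerate}
\end{theorem}

Since $H\ge n/D$ is necessary in every dimension~\cite{hx}, part (a) shows that dimensions beyond six never save a head.
The next theorem shows that the constant in part (c) is optimal.

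\begin{theorem}\label{thm:scalar}
For every $\theta>2/\pi$, there is an $N_\theta$ such that the following holds.
If $D,H\ge N_\theta$ and $n$-bit XOR is $(H,D,1)$-computable, then $n<\theta DH$.
\end{theorem}

Hence, when $D\to\infty$ and $D\log D=o(n)$, the least number of heads in dimension one is $(\pi/2+o(1))n/D$.
The two theorems are proved in Sections~\ref{sec:xor} and~\ref{sec:scalar}.

\subsection{Attention-based computation of general symmetric functions}

\begin{theorem}\label{thm:upper}
Suppose $d\ge3$ and $\binom{D+d}{d}>DH$.
Then every symmetric function on $n$ bits with threshold degree at most $DH$ is $(H,D,d)$-computable, and one attention layer serves for all of them.
\end{theorem}

Little is gained by adapting the layer to the function.

\begin{theorem}\label{thm:count}
Let $N:=(d+1)H+\binom{D+d}{d}-1$, and suppose $N<T\le n$.
Among the symmetric functions on $n$ bits with threshold degree $T$, the fraction that are $(H,D,d)$-computable is at most
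\[
 \bigl(4e(D+1)\bigr)^N\,(eT/n)^{T-N}.
\]
\end{theorem}

This fraction tends to zero as $n\to\infty$.
If $N\le T/2$, then it is at most $2^{-T/2}$ already for $n\ge60(D+1)T$.

Let $d^\star(D,H)$ be the least $d$ such that every symmetric function of threshold degree at most $DH$, on any number of bits, is $(H,D,d)$-computable.

\begin{corollary}\label{cor:dim}
Let $\kappa$ be the smaller of $D$ and $\min\{d:\binom{D+d}{d}>DH\}$. Then
\[
 \kappa-\log_2\kappa-2\;\le\;d^\star(D,H)\;\le\;\max\{3,\kappa\}.
\]
Moreover, $d^\star(D,H)\ge\kappa-1$ unless $\frac12\log_2H<D<2\log_2H+2$.
\end{corollary}

The estimates $(1+D/d)^d\le\binom{D+d}{d}\le(e(1+D/d))^d$ give the size of $\kappa$.
If $D=O(\log H)$, then $d^\star=\Theta(D)$, so the bound $O(\min\{D,\log H\})$ cannot be improved.
If $D=\lfloor(\log H)^a\rfloor$ for a fixed $a>1$, then
\[
 d^\star=(1+o(1))\frac{\log H}{(a-1)\log\log H}.
\]
XOR needs dimension at most six in both regimes.
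The proofs are in Section~\ref{sec:sym}.

\section{Proof of Theorem~\ref{thm:xor}}\label{sec:xor}

\subsection{Cosine representation}

For $i=1,\dots,D$, define the levels
\[
 \lambda_i:=\tfrac12\bigl(\cos\tfrac{(i-1)\pi}{D}+\cos\tfrac{i\pi}{D}\bigr)\in(-1,1).
\]
They satisfy $\lambda_{D+1-i}=-\lambda_i$.

\begin{lemma}\label{lem:levels}
For every integer $t$, the product $\prod_{i=1}^D(\cos(\pi t/D)-\lambda_i)$ has sign $(-1)^t$, and each factor has magnitude at least $\sin^2\frac{\pi}{2D}\ge D^{-2}$.
\end{lemma}

\begin{proof}
By evenness and $2D$-periodicity, we may assume $0\le t\le D$.
Then exactly $t$ levels exceed $\cos(\pi t/D)$.
The distance from $\lambda_i$ to the nearest such cosine is $\sin\frac{(2i-1)\pi}{2D}\sin\frac{\pi}{2D}$.
\end{proof}

We often use the variable $s:=\frac12+t/D$, for which $\sin\pi s=\cos(\pi t/D)$.
Affine changes of variable preserve $\cP_H$.

\subsection{Dimensions one and two}

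\begin{proof}[Proof of Theorem~\ref{thm:xor}(c)]
Put $\nu:=\pi n/(2D)$ and $y:=2t/n-1$, so $\cos(\pi t/D)=\cos(\nu(1+y))$.
Choose $a>0$ with $\sinh a\le(1+\epsilon)a$.
Inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh a$, this function of $y$ has modulus at most $e^{\nu\sinh a}$.
By Bernstein's theorem~\cite[Theorem~8.2]{trefethen}, some $P\in\cP_H$ approximates it on $[-1,1]$ with error at most $2e^{\nu\sinh a-aH}/(e^a-1)$.
For a suitable $C_\epsilon$, this is less than $D^{-2}$.
If the $c_h$ in Lemma~\ref{lem:real}(b) are small enough, then the layer $n^HP/Q$ also has error less than $D^{-2}$.
Take $g(z):=\prod_i(z-\lambda_i)$ and apply Lemma~\ref{lem:levels}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}(b)]
Let $K:=\lceil n/D\rceil$ and $k:=\lceil2\log_2D\rceil+1$, so $K+2k\le H$ and $s\in[\frac12,K+\frac12]$.
We apply Euler summation to $\pi/\sin\pi s=\sum_{j\in\mathbb Z}(-1)^j/(s-j)$.
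Define $A,B\in\cP_H$ by
\[
 A(s):=\prod_{j=1-k}^{K+k}(s-j),\qquad
 \frac{B(s)}{A(s)}:=\frac1\pi\sum_{a=0}^k2^{-k}\binom ka\sum_{j=1-a}^{K+a}\frac{(-1)^j}{s-j}.
\]
The terms omitted on the left of the inner sum add up to $\int_0^1(-y)^ay^{s-1}(1+y)^{-1}dy$.
Averaging over $a$ replaces $(-y)^a$ by $((1-y)/2)^k$, giving a number of magnitude at most $2^{1-k}$.
The right side is the same up to sign, with $K+1-s$ in place of $s$.

The function $\omega(s):=\sin(\pi s)/A(s)$ extends continuously, without zeros, to $[\frac12,K+\frac12]$.
There we have $\omega A=\sin\pi s$ and $|\omega B-1|\le2^{2-k}/\pi<D^{-2}$.
By Lemma~\ref{lem:levels}, one of $\pm\prod_i(A-\lambda_iB)$ has sign $(-1)^t$ for $t=0,\dots,n$.
Apply Lemma~\ref{lem:real}(c) with $V=\Span\{A,B\}$.
\end{proof}

\subsection{An additive basis}

The rest of this section proves part (a).
The exponents of $X$ below are those of the simplest basis in~\cite{hx}.

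\begin{lemma}\label{lem:basis}
Let $1\le h\le D+2$, $X:=\Span\{1,u,u^{h-1},u^h\}$, and $Y:=\Span\{1,u^2\}$.
Then $X^kY^{D-k}=\cP_{kh+2(D-k)}$ for $1\le k\le D$.
\end{lemma}

\begin{proof}
Taking $j$ factors from $\{u^{h-1},u^h\}$ and $k-j$ from $\{1,u\}$ gives all exponents from $j(h-1)$ to $j(h-1)+k$.
Since $k\ge1$, the factors from $Y$ extend this range, without gaps, to $j(h-1)+2D-k$.
Since $2D-k\ge h-2$, the ranges for $j=0,\dots,k$ cover all exponents from $0$ to $kh+2(D-k)$.
\end{proof}

If $D\le6$, then part (a) follows from Lemma~\ref{lem:real}(d).
If $H\le D+2$, then it follows from Lemma~\ref{lem:real}(c), because $X^D=\cP_{DH}$ for $h=H$.
So from now on we assume $D\ge7$ and $H\ge D+3$, and we set
\[
 L:=\lfloor D/2\rfloor+1\ge4,\qquad J:=\{L+1,\dots,H-L\},\qquad \eta:=\frac1{8L^2}\le\frac1{128}.
\]
Note that $D+1\le2L\le D+2$, so $J$ is non-empty.

\subsection{Polynomials with alternately shifted roots}

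For $|\vartheta|<\frac12$, define $\bar\vartheta:=(-1)^H\vartheta$, $\gamma_\vartheta:=\vartheta(1+\vartheta)/2\in(-\frac18,\frac38)$, and
\[
 P_\vartheta(s):=\prod_{j=1}^H\bigl(s-j-(-1)^j\vartheta\bigr),\qquad
 M_\vartheta(s):=\prod_{k\ge0}\Bigl(1-\frac{2\gamma_\vartheta}{(s+2k)(s+2k+1)}\Bigr)^{-1}.
\]
The function $M_\vartheta$ is positive and continuous on $[\frac12,\infty)$, and tends to $1$ at infinity.
Now let $\omega(s):=\sin(\pi s)/P_0(s)$, which extends continuously, without zeros, to $[\frac12,H+\frac12]$.

\begin{lemma}\label{lem:product}
Let $m_\vartheta(s):=M_\vartheta(s)M_{\bar\vartheta}(H+1-s)$. For $s\in[\frac12,H+\frac12]$,
\[
 \omega(s)P_\vartheta(s)=m_\vartheta(s)(\sin\pi s-\sin\pi\vartheta)
 \qquad\text{and}\qquad m_\vartheta(s)\ge0.57 .
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that $s$ is not an integer.
Euler's sine product, applied separately to even and odd $j$, gives
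\[
 \lim_{K\to\infty}\prod_{|j|\le K}\frac{s-j-(-1)^j\vartheta}{s-j}
 =\frac{\sin\frac{\pi(s-\vartheta)}2}{\sin\frac{\pi s}2}\cdot\frac{\cos\frac{\pi(s+\vartheta)}2}{\cos\frac{\pi s}2}
 =\frac{\sin\pi s-\sin\pi\vartheta}{\sin\pi s}.
\]
The indices $1\le j\le H$ contribute $P_\vartheta/P_0$.
Grouping the indices $j\le0$ in consecutive pairs, and using $(y-\vartheta)(y+1+\vartheta)=y(y+1)-2\gamma_\vartheta$, shows that they contribute $1/M_\vartheta(s)$.
In the same way, the indices $j\ge H+1$ contribute $1/M_{\bar\vartheta}(H+1-s)$.
This proves the identity.

Since $-2\gamma_\vartheta\le\frac14$ and $\sum_{k\ge0}\frac1{(s+2k)(s+2k+1)}\le\frac1s$, we have $M_\vartheta(s)\ge e^{-1/(4s)}$.
Both $s$ and $H+1-s$ are at least $\frac12$, and one of them is at least $5$.
So $m_\vartheta(s)\ge e^{-0.55}>0.57$.
\end{proof}

The next lemma approximates $M_\vartheta$ by a rational function whose pole does not depend on $\vartheta$.

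\begin{lemma}\label{lem:pole}
On $[L+1,\infty)$, we have $M_\vartheta(s)=\bigl(1+\frac{\gamma_\vartheta}{s-1}\bigr)(1+r_\vartheta(s))$, where $r_\vartheta$ is monotone, does not change sign, and satisfies $|r_\vartheta|\le\eta/(1-\eta)$.
\end{lemma}

\begin{proof}
Write $\gamma:=\gamma_\vartheta$ and $\rho(s):=(1+\frac\gamma{s-1})/M_\vartheta(s)$. Then
\[
 \frac{\rho(s)}{\rho(s+2)}=\frac{(s-1+\gamma)(s^2+s-2\gamma)}{s(s-1)(s+1+\gamma)}=1+\delta(s),
 \qquad \delta(s):=\frac{2\gamma(1-\gamma)}{s(s-1)(s+1+\gamma)}.
\]
As $\rho$ tends to $1$, it follows that $\rho(s)=\prod_{k\ge0}(1+\delta(s+2k))$.
The function $\delta$ is monotone and does not change sign.
Because $-\frac18<\gamma<\frac38$,
\[
 |\delta(s)|\le\frac1{2s(s^2-1)}\le\frac18\Bigl(\frac1{(s-1)^2}-\frac1{(s+1)^2}\Bigr).
\]
Thus $\sum_k|\delta(s+2k)|\le\eta$ for $s\ge L+1$, and $r_\vartheta=1/\rho-1$ has the stated properties.
\end{proof}

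\subsection{Perturbing the factors}

For $\psi\colon J\to\R$, let $\|\psi\|$ be the least value of $\sum_I|c_I|$ over representations $\psi=\sum_Ic_I\mathbf 1_I$, where each $I$ is a set of consecutive integers in $J$.
This norm is submultiplicative, because $\mathbf 1_I\mathbf 1_{I'}=\mathbf 1_{I\cap I'}$.
If $\psi$ is monotone and does not change sign, then its level sets give $\|\psi\|\le\max|\psi|$.
Write $\sinc y:=\sin(\pi y)/(\pi y)$, with $\sinc0=1$.

\begin{lemma}\label{lem:sinc}
For all real $s$, we have $\bigl|\sum_{j\in J}\psi(j)\sinc(s-j)\bigr|\le\frac4\pi\|\psi\|$.
\end{lemma}

\begin{proof}
It suffices to treat $\psi=\mathbf 1_I$ and $s$ with fractional part $y\in(0,1)$.
On each side of $s$, the terms alternate in sign and decrease in magnitude away from $s$.
So the sum has magnitude at most $\sinc y+\sinc(1-y)=\frac{\sin\pi y}{\pi y(1-y)}\le\frac4\pi$.
\end{proof}

The following lemma is the main step of the construction. Define
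\[
 A(s):=\prod_{j\in J}(s-j),\qquad W_\vartheta(s):=(s-1+\gamma_\vartheta)(H-s+\gamma_{\bar\vartheta}),
\]
and let $B$ be the polynomial of degree less than $|J|$ with
\[
 B(j)=-\frac1{\omega(j)(j-1)(H-j)}\qquad\text{for all }j\in J.
\]

\begin{lemma}\label{lem:factor}
Let $\lambda$ be one of the levels, and write $\lambda=\sin\pi\vartheta$ with $|\vartheta|<\frac12$.
There is a $U\in\cP_{2L}$ such that $G:=AU+\lambda BW_\vartheta$ satisfies
\[
 \sign\bigl(\omega(s)G(s)\bigr)=\sign\bigl(\cos(\pi t/D)-\lambda\bigr)
 \qquad\text{for } s=\tfrac12+t/D,\quad t=0,\dots,DH.
\]
\end{lemma}

\begin{proof}
For $j\in J$, put
\[
 \tilde m(j):=\Bigl(1+\frac{\gamma_\vartheta}{j-1}\Bigr)\Bigl(1+\frac{\gamma_{\bar\vartheta}}{H-j}\Bigr)=\frac{W_\vartheta(j)}{(j-1)(H-j)},
 \qquad \psi(j):=m_\vartheta(j)-\tilde m(j).
\]
Define $G\in\cP_H$ by
\[
 G(s):=P_\vartheta(s)+\lambda\sum_{j\in J}\psi(j)\frac{(-1)^jP_0(s)}{\pi(s-j)}.
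\]
By Lemma~\ref{lem:product},
\begin{equation}\label{eq:G}
 \omega(s)G(s)=m_\vartheta(s)(\sin\pi s-\lambda)+\lambda\sum_{j\in J}\psi(j)\sinc(s-j).
\end{equation}
At $s=j\in J$, the right-hand side equals $-\lambda\tilde m(j)$, so $G(j)=\lambda B(j)W_\vartheta(j)$.
Hence $A$ divides $G-\lambda BW_\vartheta\in\cP_H$.
Since $\deg A=H-2L$, the quotient $U$ lies in $\cP_{2L}$.

It remains to compare the two terms in~\eqref{eq:G}.
By Lemma~\ref{lem:pole},
\[
 \psi(j)=\tilde m(j)\bigl[(1+r_\vartheta(j))(1+r_{\bar\vartheta}(H+1-j))-1\bigr].
\]
Expanding the bracket and using the properties of the norm gives
\[
 \|\psi\|\le\Bigl(1+\frac3{8L}\Bigr)^2\bigl((1-\eta)^{-2}-1\bigr)
 \le\Bigl(1+\frac3{8L}\Bigr)^2\frac{2.03}{8L^2}
 \le\frac{2.03}{8(L-3/8)^2}\le\frac{1.015}{D^2}.
\]
By Lemma~\ref{lem:sinc}, the second term in~\eqref{eq:G} has magnitude less than $1.3/D^2$.
The quantity $D\sin\frac\pi{2D}$ increases with $D$, and its square exceeds $2.4$ at $D=7$.
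So by Lemmas~\ref{lem:levels} and~\ref{lem:product}, at the stated points the first term has magnitude at least $0.57\cdot2.4/D^2>1.36/D^2$.
It therefore determines the sign.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}(a)]
Apply Lemma~\ref{lem:factor} to each level $\lambda_i=\sin\pi\vartheta_i$, and multiply:
\[
 F:=\prod_{i=1}^D\bigl(AU_i+\lambda_iBW_{\vartheta_i}\bigr)=\sum_{k=0}^DA^kB^{D-k}E_k,
 \qquad \deg E_k\le2Lk+2(D-k).
\]
Since $\omega$ has constant sign, Lemma~\ref{lem:levels} shows that one of $\pm F$ has sign $(-1)^t$ for all $t=0,\dots,DH$.

Take $X$ and $Y$ from Lemma~\ref{lem:basis}, with $h:=2L$ and $u:=s-\frac{H+1}2$.
That lemma gives $E_k\in X^kY^{D-k}$ for $k\ge1$.
For $k=0$, note that $W_\vartheta(H+1-s)=W_{\bar\vartheta}(s)$, and that $\vartheta\mapsto\bar\vartheta$ permutes the $\vartheta_i$.
So $E_0=\prod_i\lambda_iW_{\vartheta_i}$ is an even polynomial in $u$ of degree at most $2D$; that is, $E_0\in Y^D$.
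We conclude that $F\in V^D$ for
\[
 V:=\Span\bigl\{A,\;uA,\;u^{2L-1}A,\;u^{2L}A,\;B,\;u^2B\bigr\}\subseteq\cP_H .
\]
Since $n\le DH$, Lemma~\ref{lem:real}(c) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:scalar}}\label{sec:scalar}

In this section, $\|S\|_\infty$ denotes the maximum of $|S|$ on $[-1,1]$.
Poles are counted with multiplicity, including the pole at infinity.

\subsection{Growth of rational functions}

We use the following form of the classical Bernstein--Walsh inequality.

\begin{lemma}\label{lem:growth}
Let $S$ be a rational function with at most $K$ poles, all in $(\R\setminus[-1,1])\cup\{\infty\}$.
If $|\re z|<1$, then
\[
 |S(z)|\le\|S\|_\infty\exp\Bigl(\frac{K\,|\im z|}{1-(\re z)^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Write a pole as $1/q$ with $q\in(-1,1)$, and let $\mu(z):=(z-q)/(1-qz)$.
The Green function of the complement of $[-1,1]$ with this pole is $\Gamma_q=\log|\mu+\sqrt{\mu^2-1}|\ge0$.
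By the maximum principle, $\log|S|$ is at most $\log\|S\|_\infty$ plus the sum of $\Gamma_q$ over the poles.
With $y:=\re z\in(-1,1)$ and $z$ non-real,
\[
 |\nabla\Gamma_q(z)|=\frac{\sqrt{1-q^2}}{|1-qz|\,|1-z^2|^{1/2}}\le\frac1{1-y^2},
\]
because $|1-qz|^2\ge(1-qy)^2\ge(1-q^2)(1-y^2)$ and $|1-z^2|\ge1-y^2$.
Integrate vertically from $y$, where $\Gamma_q$ vanishes.
\end{proof}

\subsection{Rescaling at an extremal point}

Fix $\theta>0$.
Consider a sequence of triples $(n,D,H)$ with $D,H\to\infty$ and $n\ge\theta DH$, for each of which $n$-bit XOR is $(H,D,1)$-computable.
We must show that $\theta\le2/\pi$.
All limits are taken along this sequence, and we pass to subsequences freely.

Fix $\epsilon\in(0,\frac12)$, put $\theta':=(1-\epsilon)\theta$, and regard the layer $R=P/Q$ as a function of $y$, where $t=\frac n2(1+(1-\epsilon)y)$.
By Lemma~\ref{lem:real}(a), $R$ has at most $H$ poles, all of the kind allowed in Lemma~\ref{lem:growth}.
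Let $\Lambda$ be the set of real roots of the predictor $g$, so $|\Lambda|\le D$.
Since $g(R)$ changes sign between consecutive integer values of $t$, every interval $I\subseteq[-1,1]$ satisfies
\begin{equation}\label{eq:cross}
 \#\{y\in I:R(y)\in\Lambda\}\ge\tfrac12\theta'DH|I|-2 .
\end{equation}

Let $k:=\lceil\epsilon H\rceil$ and $w(y):=(1-y^2)^k$.
Choose $y_0\in[-1,1]$ to maximize $|R'|w$.
As $R$ is not constant, $\sigma:=R'(y_0)\ne0$. Define
\[
 \phi_H(z):=\frac H\sigma\bigl(R(y_0+z/H)-R(y_0)\bigr).
\]

\begin{lemma}\label{lem:limit}
Along a subsequence, $y_0\to y_*\in(-1,1)$, and $\phi_H$ converges locally uniformly to an entire function $\phi$.
This function is real on $\R$ and, for some $\tau<\infty$, satisfies
\[
 \phi'(0)=1,\qquad|\phi'(z)|\le e^{p\re z+\tau|\im z|},\qquad\text{where }p:=\frac{2\epsilon y_*}{1-y_*^2}.
\]
\end{lemma}

\begin{proof}
Each affine factor of $Q$ varies by a factor of at most $2/\epsilon$ on $[-1,1]$.
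The polynomial $R'Q^2$ has degree at most $2H$.
By the extremal property of Chebyshev polynomials, its maximum modulus on $[-1,1]$ is at most $4^{2H}$ times that on $[-\frac12,\frac12]$.
Thus $|\sigma|\le(8/\epsilon)^{2H}\beta$, where $\beta:=\max_{|y|\le1/2}|R'(y)|$.
The choice of $y_0$ gives $|\sigma|w(y_0)\ge(3/4)^k\beta$.
Together, these imply $1-y_0^2\ge\frac34(\epsilon/8)^{2/\epsilon}$, so we may assume $y_0\to y_*\in(-1,1)$.

The function $R'w$ has at most $2H+2k\le4H$ poles, and $\|R'w\|_\infty=|\sigma|w(y_0)$.
For $z$ in a fixed compact set and large $H$, Lemma~\ref{lem:growth} gives
\[
 |\phi_H'(z)|\le\Bigl|\frac{w(y_0)}{w(y_0+z/H)}\Bigr|\exp\Bigl(\frac{4\,|\im z|}{1-(y_0+\re z/H)^2}\Bigr).
\]
The ratio of weights converges locally uniformly to $e^{pz}$.
Since $\phi_H(0)=0$ and $\phi_H'(0)=1$, the claim follows from Montel's theorem.
\end{proof}

\begin{lemma}\label{lem:center}
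The limit point $y_*$ is $0$.
\end{lemma}

\begin{proof}
Suppose $y_*>0$; the other case is symmetric.
Then $p>0$, so $\phi(y)$ has a finite limit $\ell$ as $y\to-\infty$.
By Jensen's formula, $\phi'$ has $O(r)$ zeros in $[-2r,-r]$ as $r\to\infty$.
By Rolle's theorem, so does $\phi-\ell$.
Hence there is a $b>0$ such that, for all large $r$, the interval $[-2r,-r]$ contains a closed interval of length $b$ on which neither function vanishes.

The images of these intervals under $\phi$ are compact sets that avoid $\ell$ and converge to $\ell$.
So, for any $K$, we can choose $K$ of the intervals, say $I_1,\dots,I_K$, with pairwise disjoint images.
For large $H$, the function $\phi_H$ is strictly monotone on each $I_i$, and its images of them are also disjoint.
Therefore $R$ is injective on $\bigcup_i(y_0+I_i/H)$, and it takes a value in $\Lambda$ at no more than $D$ points of this set.
By~\eqref{eq:cross},
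\[
 K\bigl(\tfrac12\theta'Db-2\bigr)\le D .
\]
Since $D\to\infty$, this gives $K\le2/(\theta'b)$. But $K$ was arbitrary.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Fix a real $z_1$ with $\phi(z_1)\ne0$, and let $y_1:=y_0+z_1/H$.
By Lemma~\ref{lem:center}, $y_0,y_1\to0$, so $w(y_0)$ and $w(y_1)$ are $e^{-o(H)}$.
Also, $|\sigma|=O(H)\,|R(y_1)-R(y_0)|$.
For $c\in\Lambda$, let $y_c$ be whichever of $y_0,y_1$ makes $|R-c|$ larger.
Then $|\sigma|=O(H)\,|R(y_c)-c|$, uniformly in $c$.

If $y\in(-1,1)$ and $\xi$ lies between $y_0$ and $y$, then $w(\xi)\ge\min\{w(y_0),w(y)\}\ge w(y_0)w(y)$.
So $|R'(\xi)|\le|\sigma|/w(y)$, and hence $w(y)|R(y)-R(y_0)|\le2|\sigma|$.
It follows that $S_c:=(R-c)w$ satisfies
\[
 \|S_c\|_\infty\le|R(y_c)-c|+2|\sigma|\le e^{o(H)}|S_c(y_c)|,
\]
again uniformly in $c$.

Let $Z_c(r)$ be the number of zeros of $S_c$ within distance $r$ of $y_c$.
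The function $S_c$ has at most $H+2k$ poles, and the average of $|\im z|$ on the circle $|z-y_c|=\epsilon$ is $2\epsilon/\pi$.
Jensen's formula and Lemma~\ref{lem:growth} therefore give
\[
 \int_0^\epsilon\frac{Z_c(r)}r\,dr\le\Bigl(\frac{1+2\epsilon}{1-\epsilon^2}\cdot\frac{2\epsilon}\pi+o(1)\Bigr)H .
\]
On the other hand, for each fixed $r\in(0,\epsilon)$, \eqref{eq:cross} gives $\sum_{c\in\Lambda}Z_c(r)\ge(\theta'r-o(1))DH$.
Sum the last display over $c$, divide by $DH$, and apply Fatou's lemma.
The result is
\[
 (1-\epsilon)\theta\le\frac{1+2\epsilon}{1-\epsilon^2}\cdot\frac2\pi .
\]
Letting $\epsilon\to0$ gives $\theta\le2/\pi$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:count}}\label{sec:sym}

\subsection{Generic attention layers}

We use the maximal rank theorem for rational curves, due to Hirschowitz~\cite{hirschowitz} for $d=3$ and to Ballico and Ellia~\cite{be} in general (see also~\cite[Theorem~1.2]{larson}).
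It states that if $H\ge d\ge3$ and $C$ is a general rational curve of degree $H$ in complex projective space $\mathbb P^d$, then for every $D$ the restriction map
\[
 \mathrm H^0(\mathbb P^d,\mathcal O(D))\to\mathrm H^0(C,\mathcal O_C(D))
\]
is injective or surjective.
The two spaces have dimensions $\binom{D+d}{d}$ and $DH+1$.
So, if $\binom{D+d}{d}>DH$, then a parametrization of $C$ gives complex polynomials $P_0,\dots,P_d$ of degree at most $H$ whose $D$-fold products span all polynomials of degree at most $DH$.
Such polynomials also exist when $H<d$, since we can include $1,t,\dots,t^H$ among them.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the matrix whose columns are the coefficient vectors of the $D$-fold products of $P_0,\dots,P_d$.
By the preceding paragraph, some minor of order $DH+1$ is a non-zero polynomial in the coefficients of the $P_i$.
It cannot vanish on a non-empty open set of real coefficients.
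The real tuples in which $P_0$ has a positive leading coefficient and $H$ distinct negative roots form such a set.
After scaling, we obtain real $P_0,\dots,P_d$ with $\Span\{P_0,\dots,P_d\}^D=\cP_{DH}$ and $P_0=\prod_h(n+c_ht)$ for distinct $c_h>0$.

By Lemma~\ref{lem:real}(b), $R:=(P_1,\dots,P_d)/P_0$ is an $H$-head layer.
Given $f$, choose $F\in\cP_{DH}$ with $\sign F=f$ on $\{0,\dots,n\}$, and write $F=G(P_0,\dots,P_d)$ with $G$ homogeneous of degree $D$.
Then $g(z):=G(1,z)$ satisfies $g(R)=F/P_0^D$.
\end{proof}

\subsection{Counting sign patterns}

Warren's theorem~\cite{warren} states that $n\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables attain at most $(4e\Delta n/N)^N$ sign patterns in $\{-1,1\}^n$.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By negation, it suffices to consider the $\binom nT\ge(n/T)^T$ functions with $f(0)=1$.
Suppose such an $f$ is computed by $g$ and $R=P/Q$, as in Lemma~\ref{lem:real}(a).
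By scaling $P$ and $Q$, translating the argument of $g$, and scaling $g$, we may assume $Q(0)=1$, $P(0)=0$, and $g(0)=1$.
This leaves $N$ free coefficients.
For each $t\in\{1,\dots,n\}$, the quantity $Q(t)^Dg(P(t)/Q(t))$ is a polynomial of degree at most $D+1$ in these coefficients, and its sign is $f(t)$.
So the fraction in question is at most $(4e(D+1)n/N)^N(T/n)^T$.
Now use $(T/N)^N\le e^{T-N}$.
\end{proof}

\subsection{Determining the dimension}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
The upper bound follows from Lemma~\ref{lem:real}(d) and Theorem~\ref{thm:upper}.
For the lower bounds, write $d:=d^\star(D,H)$ and $b_j:=\binom{D+j}{j}$, and assume $d\le\kappa-2$, since otherwise there is nothing to prove.
Theorem~\ref{thm:count}, with $T=DH$ and $n$ large, gives
\begin{equation}\label{eq:nec}
 b_d>(D-d-1)H\ge H .
\end{equation}
In particular, $H<b_d<4^D$.
The definition of $\kappa$ gives $b_{d+1}\le b_{\kappa-1}\le DH$, and so
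\[
 b_d=\frac{d+1}{D+d+1}\,b_{d+1}\le(d+1)H .
\]
With~\eqref{eq:nec}, this yields $D<2d+2<2\kappa$.

Next, $b_1=D+1$ and $b_j\ge2b_{j-1}$ for $j\le D$.
Hence $(D+1)2^d\le b_{d+1}\le DH$, so $d<\log_2H$.
We have shown that $\frac12\log_2H<D<2\log_2H+2$.
Finally, $2^{\kappa-1-d}H<b_{\kappa-1}\le DH<2\kappa H$, which gives $d>\kappa-\log_2\kappa-2$.
\end{proof}

\section{Discussion}

The threshold degree determines how many heads a symmetric function needs, but it does not determine the dimension.
When $D\approx\log H$, XOR on $DH$ bits needs dimension at most six, while most symmetric functions of the same threshold degree on sufficiently many bits need dimension $\Omega(\log H)$.
Our proof of the latter is by counting, and it does not exhibit a natural function with this property.

Two gaps remain.
The least dimension in which $\lceil n/D\rceil$ heads always suffice for XOR lies between two and six, and we have not determined it.
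Corollary~\ref{cor:dim} leaves an additive gap of $O(\log\log H)$ when $D=\Theta(\log H)$.
Also, like the XOR constructions in~\cite{hx}, ours place no bound on the bit precision of the parameters.
The trade-off between precision and dimension in this scenario is open.

\end{document}
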